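# Full Throughput and Linear Delay on the Collision Channel without Common Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ users that have known indices and a common slot clock and share a collision channel. Arrivals are independent Bernoulli variables. Their rates are fixed in advance but unknown, and may change in every slot, subject to a total load of at most $1-\epsilon$. For constant rates, Ouyang and Teneketzis obtained full throughput and mean backlog $O(N/\epsilon)$ by having all users listen to the same error-free channel feedback.

We show that this feedback can be removed. We give a randomized protocol in which each user sees only its own queue, and hence whether its own transmissions succeed. The protocol uses no channel sensing, control bits, dummy packets or shared randomness, and it does not know $\epsilon$. Its expected backlog is $O(N/\epsilon)$ at every time. Conversely, for all $N\ge2$ and all $\epsilon$ below an absolute constant, every protocol with perfect common feedback but no control bits has mean backlog $\Omega(N/\epsilon)$ for some time-varying rates. In this minimax sense, common feedback is worth only a constant factor.

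## I. Introduction

Users of a collision channel must coordinate if they are to keep it almost always busy. The CIMA protocol of Ouyang and Teneketzis [1] does this through the common information approach [2]. After every slot, all users hear whether it was idle, successful or a collision. From this shared record they compute identical upper bounds on all queues and select one transmitter. The delay bound in [1] is $2N/(1-\lambda^{tot})$, where $\lambda^{tot}$ is the total arrival rate.

This design needs every user to hear every slot correctly. A user that mishears a slot no longer computes the same bounds as the others. It is therefore natural to ask how much of the performance is due to the common information, and whether a better use of it could improve the bound.

We answer both questions, up to constants, for unknown rates that may vary in time. This is the setting in which coordination is needed continually, since known constant rates can be served by a fixed schedule. The optimal worst-case backlog at high load is $\Theta(N/\epsilon)$, both with perfect common feedback and with none.

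Without feedback there are three obstacles.

- A user learns something only by transmitting, so a schedule cannot be broadcast. Sending each user an explicit slot address would cost a factor $\log N$.
- Every successful probe uses up a packet, so a user with a short queue cannot coordinate all the others.
- A user with an empty queue learns nothing. When its traffic resumes, it must rejoin a schedule whose period it does not know.

### Related Work

Linear delay at every load below one is known when users listen to the channel, for stochastic arrivals [1] and adversarial arrivals [3]. Mohan et al. [4] obtain low delay with additional sensing minislots.

Among protocols that use only acknowledgements, superlinear polynomial backoff has full throughput for constant rates, but its delay is superlinear in $N$ [5]. Logarithmic and constant delays are possible at low loads [6], [7], and [6] also proves a linear lower bound for acknowledgement-based protocols at high load. With infinitely many users, no backoff protocol is stable [8].

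The closest work is that of Garncarek, Jurdziński and Kowalski [9]. They give a deterministic policy that sees only the local queue and is stable against every leaky-bucket adversary of rate below one. Full throughput without feedback is thus known. Our contribution is the optimal order of the backlog, for which we know of no earlier proof in this model.

We borrow reservations from [10], signaling by deliberate collisions from work such as [9], [11], and the fixing of a random table by a union bound from [12]. We use linear-size superconcentrators, due to Valiant and improved by Pippenger [13]. The lower bound is a genie argument in the tradition of [14].

### Contributions of the Paper

We present the Local Information-Based Multiple Access (LIMA) protocol and prove the bound $O(N/\epsilon+b)$ on its expected backlog, where $b$ is a burst allowance (Theorem 1). The traffic may be Bernoulli or any fixed leaky-bucket sequence with at most one arrival per user per slot. It may not react to the protocol's coins. For $b=0$ and small $\epsilon$, we prove a matching lower bound for protocols with common feedback (Theorem 2). These are order results, and the constants in LIMA are far too large for practical use.

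### Organization

Section II gives the model, Section III the protocol, and Section IV the two theorems. Section V concludes. The lemmas are proved in Appendices A–E.

### Notation

Superscripts index users and subscripts index time. The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

## II. System Model and Objective

### A. System Model

There are $N\ge2$ users with initially empty queues. Let $U^n_t\in\{0,1\}$ indicate that user $n$ transmits in slot $t$. As in [1],
$$Q^n_{t+1}=A^n_t+\Big(Q^n_t-U^n_t\prod_{k\ne n}(1-U^k_t)\Big)^+ .$$
The arrivals $A^n_t$ are independent Bernoulli variables with means $\lambda^n_t$. The deterministic array $\lambda$ is *$(\epsilon,b)$-admissible* if
$$\sum_{t=s}^{s+u-1}\sum_{n=1}^N\lambda^n_t\le(1-\epsilon)u+b\qquad\text{for all }s,u\ge0. \tag{1}$$
Constant rates give the model of [1]. Rates in $\{0,1\}$ give deterministic arrival sequences.

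Users know $N$, their own index and the slot number. Packets carry no control information. We compare two classes of protocols.

- A *local protocol* has the form $U^n_t=\pi^n_t(Q^n_{0:t},A^n_{0:t-1},U^n_{0:t-1},R^n)$, where $R^n$ denotes private coins. A user with an empty queue must stay silent. A transmitter can tell from its queue whether it succeeded.
- A *feedback protocol* may also use the idle/success/collision outcome of every earlier slot, the identity of every lone transmitter, shared randomness and the value of $\epsilon$. A user with an empty queue may send a dummy packet.

### B. Stability and Throughput Optimality

Let $Q^{tot}_t=\sum_nQ^n_t$. Following [1], a protocol is *throughput optimal* if $\{Q^{tot}_t\}$ is bounded in probability for all constant rates with $\lambda^{tot}<1$.

### C. Queueing Delay

Put $Q_{avg}=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\mathbf E Q^{tot}_t$. For constant rates, the delay is $Q_{avg}/\lambda^{tot}$.

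### D. Objective

For each class of protocols, we seek the order of the smallest $Q_{avg}$ that can be guaranteed for all $(\epsilon,0)$-admissible arrays.

## III. The LIMA Protocol

LIMA occasionally spends $O(N)$ slots dividing the channel into $\Theta(N)$ shares. The shares are then kept for a time proportional to the total backlog. They are handed out in small groups, each run by a user that has enough packets for the task.

### A. Preliminaries

We use the following result [13]. There is an integer $c_0$ such that, for every $n$, some directed acyclic graph with $n$ source *inputs*, $n$ sink *outputs* and at most $c_0n$ edges is a *superconcentrator*. This means that any $r$ inputs can be joined to any $r$ outputs, in some order, by $r$ vertex-disjoint paths. Fix one such graph for each $n$.

Set
$$\beta=10^5,\qquad \kappa'=(c_0+5)\beta,\qquad \kappa=2\kappa'+3,\qquad K=1000\kappa .$$
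Let $m$ be the least power of two with $m\ge\mu N$, where $\mu\ge1$ is the absolute constant in Lemma 1.

**Rounds and blocks.** Time is divided into rounds $x=1,2,\dots$ of $M=\kappa m$ slots. The *type* of round $x$ is the largest $j$ such that $2^j$ divides $x$.

The slots of a round are partitioned into $m$ *blocks*. Each block has one test slot, $\kappa'$ pilot slots, two notice slots and $\kappa'$ work slots. Within a round, all test slots come first, then all pilot slots, then all notice slots, and then all work slots.

**Groups and tokens.** In a round of type $j$, put $g=\min(2^j,m)$. The blocks form $m/g$ consecutive *groups* of $g$ blocks. The first is the *pilot group*. Each group has $\beta g$ labels called *cells*.

A participating user that begins the round with $q$ packets creates $\lfloor q/(K2^j)\rfloor$ *tokens* and places them in the $\beta m$ cells. If $g<m$, it places them independently and uniformly. If $g=m$, user $n$ puts its $i$th token in cell $\varphi(n,i)$, where $\varphi$ is a fixed table.

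Write $\rho m$ for the total number of tokens. For a given group, let $Z$ be the number of nonempty cells and $W$ the number of cells with exactly one token. The group is *typical* if
$$(\rho-1)g\le W\le Z\le(\rho+1)g. \tag{2}$$

**Lemma 1.** *Under uniform placement with $\rho\le102$, a given group is atypical with probability at most $3e^{-g/(3\beta)}$. If $\mu$ is a large enough absolute constant, there is a table $\varphi$ for which the single group of size $m$ is typical whenever $\rho\le102$.*

*Proof.* See Appendix A. ∎

We fix such a table.

### B. The Protocol

Algorithm 1 takes at most $\kappa'g$ slots. The pilot group runs it in the pilot slots of its blocks. Every other group runs it in the work slots of its blocks.

**Algorithm 1 (allocation within a group).**

1. *Claim*, one slot per cell. A user transmits in each cell where it has a token. The token *wins* if the transmission succeeds and the user has no second token there.
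2. *Roll call*, one slot per cell. Each winner transmits in its cell. The first one succeeds, and its user becomes the *leader*. The leader transmits in all remaining slots of this step. It thereby learns all winning cells, and the other users learn that they do not lead.
3. *Count*, one slot per cell. The transmissions of step 1 are repeated while the leader transmits in every slot. The leader now knows $W$ and $Z$.
   - A group other than the pilot *accepts* if $W\ge g$.
   - The pilot accepts if $j\ge1$, $W\ge6g$ and $Z\le100g$, provided that its winners belong to at least two users or its leader has at least $m$ tokens. Its *verdict* is then *up* if $Z>30g$ and *down* otherwise.
4. *Verdict*, two slots per cell, pilot only. Each winner of another user transmits in both slots of its cell. The leader transmits in all first slots for up, in all second slots for down, and in none if it rejects.
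5. *Routing*, one slot per edge of the superconcentrator with $\beta g$ inputs. Edges entering a vertex are scheduled before edges leaving it. Inputs represent cells, and the first $g$ outputs represent the group's blocks.
   - An accepting leader selects disjoint paths from $g$ winning cells to these outputs. A rejecting leader selects no paths.
   - The leader transmits on every edge outside the selected paths.
   - Each winner of another user starts at its input and transmits on the edges leaving its current vertex. It moves along an edge when the transmission succeeds.
   - A token that reaches an output makes its user the *owner* of that block. The leader already knows where its own tokens go.

Because the paths are disjoint, each selected token succeeds exactly on its own path, and no other token moves. Thus an accepting group gives each of its blocks one owner, using $O(1)$ slots per block.

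Each user is asleep or awake, and keeps a collision count $w$ and a *debt* $D$. Initially it is asleep with $D=0$. Every arrival lowers a positive debt by one. A sleeping user never transmits.

**Algorithm 2 (user $n$).** At the start of a round, a sleeping user with $D=0$ and at least three packets wakes, sets $w=0$ and attends that round. An awake user that is due to attend but has fewer than three packets falls asleep instead. A user attending round $x$, of type $j$, proceeds as follows.

1. It transmits in the test slot of block $n$. If this *test* collides, it increases $w$ and $D$ by one and skips the remaining steps. It is next due at the first later round whose index is a multiple of $2^{\lfloor w/2\rfloor}$.
2. It creates and places its tokens, and runs Algorithm 1 for those in the pilot group.
3. If it has a winner in an accepting pilot, it is a *herald*. Heralds transmit in all first notice slots for up, and in all second notice slots for down. A user that is not a herald transmits in both notice slots of block $n$ and reads the verdict from a collision.
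4. If there is no verdict, it is due at round $x+1$.
5. If there is a verdict, it runs Algorithm 1 for its tokens in the other groups. Let $y$ be the next round of type $j+1$ (up) or $j-1$ (down). In rounds $x+1,\dots,y-1$, it transmits in every slot of the blocks it owns. If one of these rounds has type greater than $j$, heralds also transmit in all its test slots. The user is next due at round $y$.

The debt prevents a user with little traffic from searching for the schedule too often.

## IV. Performance Analysis of the LIMA Protocol

### A. Preliminary Results

We define *open* rounds recursively. Round 1 is open. If the pilot of an open round $x$ does not accept, then $x+1$ is open. If it accepts, we say that $x$ accepts, and the next open round is the round $y$ of step 5. Rounds $x,\dots,y-1$ then form a *frame* of type $j$, and all but the first are *reserved*. A block without an owner is a *hole*.

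A frame of type $j$ has $2^{j-1}$, $2^j$ or $3\cdot2^j$ rounds. At most one of them has type greater than $j$.

**Lemma 2.** *The following hold on every sample path.*

1. *No user has to transmit from an empty queue. An owner in a frame of type $j$ has at least $2^j+2$ packets when the frame ends.*
2. *All awake users attend every open round and learn the same verdict.*
3. *In a reserved round of type at most that of its frame, an owner can collide only with a test or, if the frame has a hole, in a block of the frame's pilot group.*
4. *All test collisions between one wake-up and the next occur in the frame in which the user woke. If that frame has type $j$, there are at most $2j+3$ of them, and at most $2\log_2d+3$ in its first $d$ rounds. For each user and frame, at most one wake-up leads to more than one test collision.*

*Proof.* See Appendix B. ∎

An open round of type $j$ with $\rho\le102$ is *accurate* if:

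- its pilot group is typical;
- at most a fraction $2^{-j}$ of its groups are atypical;
- every user with fewer than $m$ tokens has fewer than $6g$ tokens in the pilot group.

An open round with $\rho>102$ is accurate if its pilot has $Z>100g$. By (2), an accurate round of positive type satisfies
$$\begin{gathered}7\le\rho\le99\ \Rightarrow\ \text{accept}\ \Rightarrow\ 5\le\rho\le101,\\ \text{up}\Rightarrow\rho>29,\qquad\text{down}\Rightarrow\rho\le31.\end{gathered} \tag{3}$$
For an open round $x$, put $\sigma_x=2^j(1+\rho)$.

**Lemma 3.** *Given the history before an open round $x$, the probability that $x$ is inaccurate is at most $C\sigma_x^{-4}$.*

*Proof.* See Appendix C. ∎

We need the following quantities.

- $Q(x)$ is the total backlog at the start of round $x$.
- $H^n(x)$ is the queue of user $n$ at that time if it is asleep in round $x$, and zero otherwise. Put $H(x)=\sum_nH^n(x)$.
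- $A(x,y)$ is the number of arrivals in rounds $x,\dots,y-1$.
- $B(x)$ is the supremum over $u\ge0$ of the number of arrivals in the $u$ slots from the start of round $x$, minus $2u$.

The next lemma is the main estimate. Its parameter $L$ belongs to the analysis only.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. Let $L\ge16$. Put $V_x=\sigma_x$ if $x$ is open and inaccurate with $\sigma_x\ge L$, and $V_x=0$ otherwise. Then, on every sample path and for every $X$, some $x\le X$ satisfies*
$$Q(X)\le C_1\Big(mL+H(x)+B(x)+m\sum_{y=x}^{X-1}V_y\Big)+A(x,X)-\Big(1-\frac{C_1}{L}\Big)M(X-x). \tag{4}$$

*Proof.* See Appendix D. ∎

### B. Throughput Optimality and Delay Performance

**Theorem 1.** *LIMA is a local protocol that does not depend on $\epsilon$, $b$ or $\lambda$. For all $N\ge2$, $0<\epsilon<1$ and $b\ge0$, and every $(\epsilon,b)$-admissible array,*
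$$\mathbf EQ^{tot}_t\le C\Big(\frac N\epsilon+b\Big)\qquad\text{for all }t .$$
*In particular, LIMA is throughput optimal. For constant rates with $0<\lambda^{tot}<1$, its delay is at most $CN/(\lambda^{tot}(1-\lambda^{tot}))$.*

*Proof.* Put $\delta=\epsilon/(12C_1)$ and $L=C_2/\epsilon$, where the absolute constant $C_2\ge\max(16,4C_1)$ is chosen below. Since $M\ge m\ge N$, Lemma 4 gives
$$Q(X)\le C_1mL+S_1+C_1\Big(S_2+mS_3+\sum_nG^n\Big), \tag{5}$$
where, with all maxima over $1\le x\le X$,
$$\begin{aligned}S_1&=\max\,[A(x,X)-(1-\epsilon/2)M(X-x)],& S_2&=\max\,[B(x)-\delta(X-x)],\\ S_3&=\max\Big[\sum_{y=x}^{X-1}V_y-\delta(X-x)\Big],& G^n&=\max\,[H^n(x)-\delta(X-x)].\end{aligned}$$

*Arrivals.* Let $a_u$ count the arrivals in $u$ consecutive slots, read forward or backward from a fixed time. For $0<\theta\le1$, the process $\exp(\theta a_u-\theta(1+\theta)\mathbf Ea_u)$ is a supermartingale. Hence
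$$\mathbf P\Big(\sup_u[a_u-(1+\theta)\mathbf Ea_u]\ge z\Big)\le e^{-\theta z}.$$
Taking $\theta=\epsilon/2$ and using (1) gives $\mathbf ES_1\le2b+2/\epsilon$. Taking $\theta=1$ gives $\mathbf P(B(x)\ge2b+z)\le e^{-z}$. Therefore
$$\mathbf ES_2\le2b+\sum_{d\ge0}e^{-\delta d}\le2b+C/\epsilon .$$

*Inaccurate rounds.* By Lemma 3, the conditional probability that $V_x>v$, given the past, is at most $C\max(v,L)^{-4}$ for all $v\ge0$. So the $V_x$ can be coupled below i.i.d. variables with mean at most $CL^{-3}$ and second moment at most $CL^{-2}$. Choose $C_2$ so that the mean is at most $\delta/2$.

Kingman's bound [15] states that a random walk with step mean $-a<0$ and step variance $v$ has expected supremum at most $v/(2a)$. It gives $\mathbf ES_3\le C$.

*Sleeping users.* Put $\bar L=\max_{x\le X}\mathbf EQ(x)/m$, which is finite. By (3), an accurate accepting round of type $j$ has $Q(x)\ge m2^j$. Markov's inequality and Lemma 3 therefore show that a given round $x\le X$ of type $j$ begins a frame with probability at most
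$$p_j=(\bar L+C)2^{-j}. \tag{6}$$

Suppose $H^n(x)>2$. Then user $n$ has positive debt. Let $w$ be the number of its test collisions since its last wake-up. They occurred in one frame, of some type $j$, and $w\le2j+3$. Fewer than $w$ packets have arrived since the last of these collisions. The user fell asleep after that collision with at most two packets, so $H^n(x)\le2j+4$.

A wake-up requires an arrival in the preceding round, and that round belongs to the same frame. Hence the last arrival before the last collision lies in this frame. The frame therefore contains one of the last $2j+3$ arrivals to user $n$ before round $x$.

Put $d_j=\lceil(2j+3)/\delta\rceil$. Let $E_j$ be the event that some frame of type $j$ either meets the rounds $[X-d_j,X)$ or contains one of the last $2j+3$ arrivals to user $n$ before round $X-d_j$. If $G^n>2$, apply the preceding two paragraphs at a maximizing $x$. There $X-x<d_j$, so $E_j$ occurs and $G^n\le2j+4$.

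Consider a round $z$ of type $j$ and its longest possible frame $I_z=[z,z+3\cdot2^j)$. Whether $z$ begins a frame depends only on the coins and on arrivals before $z$. Whether $I_z$ contains one of the specified arrivals depends only on arrivals from $z$ onward. These two events are independent. Each round lies in at most two of the intervals $I_z$, so
$$\mathbf P(E_j)\le2(d_j+2j+3)p_j\le C(j+1)(\bar L+1)2^{-j}/\epsilon .$$
Summing $(2j+4)\mathbf P(E_j)$ over $j$ above a sufficiently large multiple of $\log((\bar L+2)/\epsilon)$ gives
$$\mathbf EG^n\le C\log\big((\bar L+2)/\epsilon\big).$$

Insert these estimates in (5). They also hold for every earlier round in place of $X$. Hence
$$\bar L\le C\big(1/\epsilon+b/m+\log(\bar L+2)\big),$$
which implies $\bar L\le C(1/\epsilon+b/m)$ uniformly in $X$. Within a round, the expected backlog grows by at most $M+b$. Since $m,M=O(N)$, the backlog bound follows. Markov's inequality gives throughput optimality. ∎

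**Remark 1.** LIMA never reads the channel feedback. Theorem 1 therefore holds however that feedback is corrupted, delayed or lost at the individual users, provided that each user observes its own queue correctly.

**Remark 2.** For $\lambda^{tot}\ge1/2$, the delay bound has the same order as that of CIMA. At very light load it is weaker, because a sleeping user holds its packets until more arrive. We do not claim a deadline for individual packets.

### C. A Matching Lower Bound

**Theorem 2.** *Let $N\ge2$ and $0<\epsilon\le2^{-22}$. Every feedback protocol has $Q_{avg}\ge cN/\epsilon$ for some $(\epsilon,0)$-admissible array.*

*Consequently, in this range, the infimum over protocols of the worst-case $Q_{avg}$ over $(\epsilon,0)$-admissible arrays is $\Theta(N/\epsilon)$, both for local protocols and for feedback protocols.*

For $N\ge20$, divide time into windows of $T=\lfloor2^{-13}N/\epsilon\rfloor$ slots. Independently in each window, choose a uniformly random set of $h=\lfloor N/2\rfloor$ users. Give each of them rate $(1-\epsilon)/h$, and give the others rate zero. Every resulting array is $(\epsilon,0)$-admissible. Call a slot *wasted* if it delivers no real packet.

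**Lemma 5.** *Under this random traffic, suppose that a window has at most $N/2048$ wasted slots in expectation. Then the backlog at its end is at least $T/20$ with probability at least $1/2$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* Let $N\ge20$. We may assume that every array of the above form has finite $Q_{avg}$. The backlog falls by at most one per slot, so $\mathbf E[Q^{tot}_t\mid\lambda]/t\to0$ for every such array. Bounded convergence gives $\mathbf EQ^{tot}_t=o(t)$.

The expected number of wasted slots in the first $R$ windows is therefore $\epsilon RT+o(R)$. For large $R$, at least half of these windows have expected waste at most $4\epsilon T\le N/2048$. By Lemma 5, each of them is followed, with probability at least $1/2$, by at least $T/40$ slots with backlog at least $T/40$. Thus
$$\limsup_{u\to\infty}\frac1u\sum_{t<u}\mathbf E\min(Q^{tot}_t,T)\ge\frac{T}{6400}.$$
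By the reverse Fatou lemma, some fixed array has $Q_{avg}\ge T/6400$.

For $N<20$, use equal constant rates with sum $1-\epsilon$. The backlog dominates a work-conserving single queue with the same total arrivals $A$ per slot. That queue has stationary mean at least
$$\frac{\mathbf E[A(A-1)]}{2\epsilon}=\frac{(1-\epsilon)^2(1-1/N)}{2\epsilon}\ge\frac1{16\epsilon}.$$

The last assertion follows from Theorem 1, since every local protocol is a feedback protocol. ∎

## V. Conclusion

When rates are unknown and time-varying, and the load is close to one, the optimal worst-case backlog is $\Theta(N/\epsilon)$ with or without common feedback. In LIMA, the only message sent to all awake users is one verdict per frame, and they obtain it by transmitting their own packets.

Theorem 2 relies on time variation and makes no claim for constant rates. Theorem 1 relies on private coins and on traffic that does not react to them. We leave open whether a deterministic local protocol can attain the same bound.

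## Appendix A: Proof of Lemma 1

Let $Z'=Z-W$ count the cells with at least two tokens. Inclusion–exclusion and a union bound over pairs of tokens give
$$0\le\rho g-\mathbf EZ\le\frac{\rho^2g}{2\beta},\qquad \mathbf EZ'\le\frac{\rho^2g}{2\beta}<0.06g .$$
Cell occupancies are negatively associated, so Hoeffding's inequality applies to sums of increasing indicator functions of distinct cells [16]. Apply it to both tails of $Z$ and the upper tail of $Z'$, with deviation $0.44g$. Except with probability $3e^{-g/(3\beta)}$, we get $|Z-\rho g|\le g/2$ and $Z'\le g/2$. These imply (2).

Now choose the entries of $\varphi$ independently and uniformly. The number of vectors of token counts with sum at most $102m$ is
$$\binom{102m+N}{N}\le(103e\,m/N)^N .$$
Its product with $3e^{-m/(3\beta)}$ is less than one when $m/N$ exceeds a large absolute constant. Some table therefore works for all these vectors. ∎

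## Appendix B: Proof of Lemma 2

We use induction over open rounds. Suppose that all awake users attend an open round $x$ of type $j$. No block is owned, so all tests succeed. The groups use disjoint slots, and Algorithms 1 and 2 give every attending user the same verdict.

*Packet supply.* A user without tokens transmits at most three times. For each token, a user transmits at most $\kappa'g\le\kappa2^j$ times in Algorithm 1 and at most $3\kappa2^j$ times as an owner.

If there are two or more heralds, their transmissions as heralds all collide and consume no packets. A lone herald consumes at most $2m$ packets in this role, and it has at least $m$ tokens.

In total, a user with tokens consumes at most $5\kappa2^j$ packets per token. It began with at least $K2^j$ per token. This gives part 1 for the users attending $x$.

Suppose that $x$ accepts, and let the next open round $y$ have type $j'$. The users that attended $x$ do not attend again before $y$. It remains to examine a user $n$ that wakes in a reserved round.

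*Block $n$ has an owner.* Every test collides, so the user loses no packets and stays awake. Its collisions numbered $2i+1$ and $2i+2$ occur in distinct rounds divisible by $2^i$.

At most one reserved round of the frame is divisible by $2^{j'}$. Hence $w\le2j'+1\le2j+3$ throughout the frame. The step $2^{\lfloor w/2\rfloor}$ thus always divides $y$, so the user does not skip $y$.

If $2i+2$ collisions occur within $d$ rounds, then $d>2^i$. This gives the bound $2\log_2d+3$.

*Block $n$ is a hole.* In the round of type greater than $j$, if there is one, the heralds make the test collide. Then $w=1$, and the user is due in the next round.

In every other reserved round the test succeeds. That round's pilot group is contained in the pilot group of $x$, all of whose blocks have owners. The user's transmissions there collide, so none of its tokens wins. Both of its notice transmissions succeed, so it hears no verdict. It consumes three packets and is due in the next round.

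In both cases, the user attends $y$ if it is awake then. From that point it attends only open rounds until it falls asleep. These cases cover all transmissions in reserved rounds other than those of owners and heralds, so all four parts follow. ∎

## Appendix C: Proof of Lemma 3

If $g=m$, every open round is accurate. For $\rho\le102$, this follows from the choice of $\varphi$. For $\rho>102$, keep initial segments of the users' token lists with total size $102m$. These tokens already occupy at least $101m$ cells.

Now let $g=2^j<m$ and $\rho\le102$. By Lemma 1 and Markov's inequality, one of the first two conditions for accuracy fails with probability at most $3(1+g)e^{-g/(3\beta)}$.

A user with $k<m$ tokens puts at least $6g$ of them in the pilot group with probability at most
$$\Big(\frac{ek}{6m}\Big)^{6g}\le\frac km\,2^{-6g}.$$
Summing over users, the third condition fails with probability at most $102\cdot2^{-6g}$. Since $\sigma_x\le103g$, the claim follows.

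Finally, let $\rho>102$. Keeping $102m$ tokens shows that $\mathbf P(Z\le100g)\le3e^{-g/(3\beta)}$. This event also requires an empty pilot cell, so its probability is at most $\beta ge^{-\rho/\beta}$. Use the first bound when $g\ge\rho$ and the second otherwise. Since $\sigma_x\le2\max(g,\rho)^2$, the result is at most $C\sigma_x^{-4}$. ∎

## Appendix D: Proof of Lemma 4

Put $Y(x)=H(x)+B(x)$. For $y\ge x$,
$$-M(y-x)\le Q(y)-Q(x)\le2M(y-x)+Y(x). \tag{7}$$
Call an open round *heavy* if $Q(x)>1000(KmL+Y(x))$. For a heavy round of type $j$, write $q=Q(x)/(Km2^j)$. All awake users attend, and rounding costs each of them less than one token. Therefore
$$0.999q-1\le\rho\le q. \tag{8}$$
By (7), a heavy round also satisfies
$$0.999\le Q(y)/Q(x)\le1.003\quad\text{whenever }0\le M(y-x)\le Q(x)/1000. \tag{9}$$

Let $x_0\le X$ be the last open round that is not heavy. It exists because $Q(1)=0$. We prove (4) with $x=x_0$. Put $d=X-x_0$. The case $d=0$ is immediate, so assume $d>0$. Call a frame *good* if its first round is heavy and accurate.

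**Step 1: a good frame is followed by an inaccurate or accepting round.** Let a good frame of type $j$ begin at $x>x_0$, and suppose that the next open round is $y\le X$.

By (3) and (8), $5\le q<103$, so $2^j>9L$. The frame has at most $3M2^j\le Q(x)/1000$ slots, so (9) applies.

After a down verdict, $q\le32.1$ and the token size is halved. The value of $\rho$ at $y$ then lies in $[8,65]$. After an up verdict, $q>29$ and the token size is doubled. The value of $\rho$ at $y$ then lies in $[13,52]$. In either case, (3) shows that $y$ accepts if it is accurate.

**Step 2: recovery is fast.** Let $y\in(x_0,X]$ be open. Choose $i\ge1$ with $16\le Q(y)/(Km2^i)<32$. The first round $z\ge y$ of type $i$ satisfies
$$M(z-y)\le M2^{i+1}\le Q(y)/8000 .$$
If $z\le X$ and no round in $[y,z)$ accepts, then $z$ is open and heavy. By (8) and (9), it has $14\le\rho\le33$. Hence, within $Q(y)/8000$ slots of the start of $y$, we reach an inaccurate round, an accepting round, or round $X$.

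**Step 3: few slots are lost.** Call $x_0$ and all later inaccurate open rounds *restarts*. From each restart, mark all slots as *lost* until the next open round that is inaccurate or accepting, or until round $X$. By Step 1, the rest of $[x_0,X)$ consists of good frames, the last possibly cut short.

Let $x$ be a restart of type $j$, and let $y$ be the next open round. By Step 2 and (7), the number of slots marked for $x$ is at most
$$2M(y-x)+Q(x)+Y(x). \tag{10}$$

If $x$ is heavy, then
$$Q(x)+Y(x)\le2(Q(x)-H(x))\le2Km\sigma_x .$$
In particular, $\sigma_x\ge L$ and $V_x=\sigma_x$. Also $y-x\le3\sigma_x$. So (10) is at most $CmV_x$.

For $x=x_0$ there are three cases. If it does not accept, then $y-x=1$. If it is accurate and accepts, then $M(y-x)\le Q(x_0)$. If it is inaccurate, then $y-x\le3(V_{x_0}+L)$. In each case, (10) is at most $C(mL+Y(x_0)+mV_{x_0})$.

In each good frame of type $j$, also mark as lost:

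- its first round, and its round of type greater than $j$ if there is one;
- all slots of holes;
- all slots of the pilot group, if the frame has a hole.

Since $\rho\ge5$, every typical group other than the pilot accepts. Holes therefore make up at most a fraction $2^{-j}$ of the blocks. If there is a hole, there are at least as many holes as pilot blocks. So at most $2M+2\cdot2^{-j}\cdot3\cdot2^jM=8M$ slots are marked.

A complete good frame has at least $L$ rounds. The total number $\Lambda$ of lost slots in $[x_0,X)$ thus satisfies
$$\Lambda\le C\Big(mL+Y(x_0)+m\sum_{y=x_0}^{X-1}V_y\Big)+\frac{8Md}{L}. \tag{11}$$
By Lemma 2, every other slot delivers a packet of its owner unless it is hit by a test.

**Step 4: test collisions are paid for by lost slots.** Fix a user. Let $a_1<\dots<a_r$ be its wake-up rounds in $(x_0,X)$. Let $w_i$ count its test collisions from $a_i$ until the next wake-up or round $X$. Since $x_0$ is open, these are all its test collisions in $[x_0,X)$.

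We claim that, for $i\le r-2$, the user delivers at least $\min(w_i,L)$ packets in lost slots of $[a_i,a_{i+2})$.

Its debt is zero at both $a_i$ and $a_{i+1}$, so at least $w_i$ packets arrive between them. It has at least three packets at $a_i$, and at most two when it falls asleep between $a_{i+1}$ and $a_{i+2}$. Hence it delivers at least $w_i$ packets in $[a_i,a_{i+2})$. If all of them are delivered in lost slots, the claim holds.

Otherwise, the user is an owner in a good frame in this interval. At the end of the last such frame it has at least $L+2$ packets, by Lemma 2. It then falls asleep before $a_{i+2}$, so it delivers at least $L$ packets in lost slots. This proves the claim.

Each slot lies in at most two of a user's intervals $[a_i,a_{i+2})$, and delivers at most one packet. Summing over wake-ups and users gives
$$\sum\min(w_i,L)\le2\Lambda+2NL .$$

It remains to bound the excess over $L$. If a frame has $d_f$ rounds before $X$, Lemma 2 gives, for each wake-up in it,
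$$w_i\le2\log_2d_f+3\le L+2d_f/L .$$
Here we used $2\log_2L+3\le L$. At most one wake-up per user and frame has $w_i>1$. Therefore $\sum(w_i-L)^+\le2Nd/L$.

Combining Steps 3 and 4,
$$Q(X)\le Q(x_0)+A(x_0,X)-Md+3\Lambda+2NL+2Nd/L .$$
Now (11) and $Q(x_0)\le1000(KmL+Y(x_0))$ give (4). ∎

## Appendix E: Proof of Lemma 5

For each user, generate the arrivals it would receive in the window if it were chosen. Let $a_n$ be their number. Condition on these sequences, on the history before the window, and on all coins. The only remaining unknowns are the $N$ bits that say which users are chosen.

Given the feedback so far, a user's action (silence, real packet or dummy) is a function of its own bit. Call an unrevealed user *sensitive* in a slot if the two values of its bit give different actions.

In each slot, an observer reveals the bits of sensitive users in index order. It stops when two transmitters are known or no sensitive user remains. Either condition determines the feedback and the delivery in that slot. The observer halts permanently as soon as it has revealed $\lceil N/4\rceil$ bits in total.

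Since $N\ge20$, given any $N/4+1$ or fewer bits, a further bit takes each value with probability at least $1/4$. A sensitive user transmits for at least one value of its bit. Consider a slot in which the observer reveals something.

- The expected number of bits revealed in the slot is at most $8$.
- The slot is wasted with probability at least $1/16$. If exactly one user is sensitive, one of its two values wastes the slot. If two or more are sensitive, the first two both transmit with probability at least $1/16$.

Thus the expected number of revealed bits is at most $128$ times the expected waste, and so at most $N/16$. The observer halts with probability at most $1/4$.

Suppose it does not halt. Then at least $h-N/4\ge N/5$ chosen users remain unrevealed. Changing the bit of one such user $n$ to zero changes no feedback and no delivery in the window. This is a pathwise statement, so it does not matter that the changed vector has only $h-1$ ones. With bit zero the user receives no packets, so its deliveries cannot exceed its initial queue. Its actual final queue is therefore at least $a_n$.

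Each $a_n$ is binomial with mean at least $T/N\ge511$. Chebyshev's inequality gives $\mathbf P(a_n<T/(2N))\le1/40$. By Markov's inequality, with probability at least $3/4$, at most $N/10$ users have $a_n<T/(2N)$.

With probability at least $1/2$, this event occurs and the observer does not halt. At least $N/10$ users then end the window with at least $T/(2N)$ packets each, so the backlog is at least $T/20$. ∎
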